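# A Nearly Tight Bound on the Cost of Online Kernel Regression via the Nyström Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many kernel evaluations online kernel regression needs. Kernel gradient descent attains the optimal regret $O(\sqrt T)$ over $T$ rounds with $\Theta(T^2)$ evaluations. We reduce the number of evaluations and the running time to $O(T^{5/3})$ for every bounded kernel. We also show that every learner, even a randomized one with adaptive queries, needs $\Omega(T^{5/3}/\log^{4/3}T)$ evaluations. The upper bound rests on a causal Nyström approximation whose Frobenius error is $O(T/\sqrt m)$ for $m$ sampled columns. The lower bound rests on a perturbation of the kernel matrix that flips a label without changing any observed entry.

## 1 Introduction

An online kernel learner typically compares each new example with all earlier ones, so $T$ rounds cost $\Theta(T^2)$ kernel evaluations (Kivinen et al., 2004). The known ways to reduce this cost for a black-box kernel either give up the optimal regret or assume that the eigenvalues of the kernel matrix decay quickly. Li and Liao (2023) ask whether nearly optimal regret is possible at cost $o(T)$ per round. Jézéquel et al. (2020) ask, for kernel logistic regression, what the lowest complexity compatible with optimal regret is.

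We settle the running-time question for the squared loss, with no assumption on the spectrum. Suppose the learner may use $Q$ kernel evaluations in total, and competes with a function of norm at most one and cumulative loss at most $L$. Then the minimax regret is
$$\widetilde\Theta\Big(\sqrt L+\frac{L^{1/3}T}{\sqrt Q}+\frac{T^2}{Q}\Big).$$
The optimal regret $O(\sqrt L)$ therefore costs $\widetilde\Theta(T^2/L^{1/3})$ evaluations, which is $\widetilde\Theta(T^{5/3})$ when $L=T$. The upper bound extends to smooth convex losses such as the logistic loss. Our analysis uses an error rate like that of Mahdavi, Yang and Jin (2012). By studying the Nyström method in function space, they improved its Frobenius error from order $m^{-1/4}$ to order $m^{-1/2}$.

Section 2 reviews earlier work and explains why this exponent matters. Section 3 states the problem formally and derives both bounds, with the longer proofs in the appendices. Section 4 concludes.

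## 2 Background and Motivation

Kernel gradient descent has regret $O(\sqrt L)$ for smooth losses (Srebro et al., 2010). Budgeted learners keep only $B$ examples (Dekel et al., 2008; Zhao et al., 2012; Li and Liao, 2024), and their worst-case regret bounds are of order $T/\sqrt B$. With $Q=BT$ evaluations this reads
$$\text{regret}=O\big(\sqrt T+T^{3/2}/\sqrt Q\big),\tag{1}$$
which is optimal only when $Q=\Omega(T^2)$.

Nyström-based learners do better for favorable spectra (Calandriello et al., 2017; Jézéquel et al., 2019). Li and Liao (2023) obtain regret $O(\sqrt L)$ at cost $o(T)$ per round when the eigenvalues decay exponentially, or polynomially with degree greater than four. For i.i.d. data with a well-specified model, total time $\widetilde O(T^{3/2})$ suffices (Rudi et al., 2017).

Lower bounds on kernel evaluations are known for batch optimization (Cesa-Bianchi et al., 2015; Fernandez et al., 2019). The first of these papers shows that subsampling cannot be beaten for the absolute loss, and leaves open whether smoothness helps. These results leave the following question.

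*How many kernel evaluations does optimal regret require when nothing is assumed about the data or the spectrum?*

The following heuristic calculation, which is not used in the proofs, suggests the answer. Gradient descent multiplies the kernel matrix by a vector of gradients. Suppose that $m$ sampled columns approximate the matrix with Frobenius error $T/m^{a}$. We can remove the bias by reading the remainder on a random $m\times m$ block and rescaling, which introduces variance $T^4/m^{2+2a}$. With step size $T^{-1/2}$, a smooth loss pays $T^3/m^{2+2a}$ for this variance, and this must not exceed $\sqrt T$.

The exponent $a=1/4$ of Drineas and Mahoney (2005) forces $m=T$, so nothing is saved. The exponent $a=1/2$ of Mahdavi et al. (2012) allows $m=T^{5/6}$, a block of $T^{5/3}$ entries.

Two obstacles remain. First, the bound of Mahdavi et al. concerns a rank-truncated approximation and needs an eigengap. Without truncation, a gap-free bound follows up to logarithms from later work (Rudi et al., 2015). Both are offline, however, and both require factorizing an $m\times m$ matrix. We replace the projection by a least-mean-squares recursion, analyzed with the potential of Cesa-Bianchi et al. (1996). Second, evaluating $T^{5/6}$ columns at all $T$ points is too expensive. We avoid this with multilevel Monte Carlo (Giles, 2008). Low-rank approximations are also used for variance reduction in trace estimation (Meyer et al., 2021).

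We access the kernel only through its values. Methods that exploit an explicit formula for the kernel, such as random features (Lu et al., 2016), lie outside this model.

## 3 Regret Bound by the Nyström Method

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$ and RKHS $\mathcal H$. The inputs $x_1,\dots,x_T$ and losses $\ell_1,\dots,\ell_T$ are fixed in advance. Write $\varphi_t=\kappa(x_t,\cdot)$ and $K_{st}=\kappa(x_s,x_t)$.

In round $t$ the learner may adaptively query entries $K_{ss'}$ with $s,s'\le t$. It then predicts $\hat y_t$ and observes $\ell_t$. It has *budget* $Q$ if it makes at most $Q$ queries in every run. For $f\in\mathcal H$, define
$$L(f)=\sum_t\ell_t(f(x_t)),\qquad \mathrm{Reg}(f)=\mathbb E\sum_t\ell_t(\hat y_t)-L(f).$$
Each $\ell_t:\mathbb R\to[0,\infty)$ is convex, has a $\beta$-Lipschitz derivative, and satisfies $\ell_t(0)\le1$. The squared loss $(\hat y-y_t)^2$ with $|y_t|\le 1$ has $\beta=2$.

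Let $\mathcal R(T,Q,L)$ be the minimax value of $\mathrm{Reg}(f)$ for the squared loss. The infimum is over learners with budget $Q$. The supremum is over kernels, data, and comparators with $\|f\|\le1$ and $L(f)\le L$.

### 3.1 Preliminaries

Let $A$ be the strictly lower triangular part of $K$. For $S\subseteq[T]$, define the *causal Nyström approximation* and its remainder by
$$\widehat A_S=A_{:,S}\,(I+A_{S,S})^{-1}A_{S,:},\qquad R_S=A-\widehat A_S .$$
Like Mahdavi et al., we study these matrices through functions in $\mathcal H$. Given $\alpha\in\mathbb R^T$, set $\hat w_1=0$ and
$$w_t=\sum_{s<t}\alpha_s\varphi_s,\qquad r_t=(w_t-\hat w_t)(x_t),\qquad \hat w_{t+1}=\hat w_t+\mathbf 1[t\in S]\,r_t\varphi_t .\tag{2}$$

**Proposition 1.** *We have $\hat w_t(x_t)=[\widehat A_S\alpha]_t$ and $r=R_S\alpha$. The matrix $R_S$ is strictly lower triangular, and its $(t,s)$ entry depends on $S$ only through $S\cap(s,t)$. If $\alpha$ is supported on $\mathcal I$, then the values $[\widehat A_S\alpha]_t$, $t\in\mathcal I$, can be computed online with $2|\mathcal I||S|+|S|^2$ kernel evaluations and a proportional amount of arithmetic.*

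*Proof.* By (2), $w_t(x_t)=[A\alpha]_t$ and $\hat w_t(x_t)=[A_{:,S}\,r_S]_t$. Hence $(I+A_{S,S})r_S=A_{S,:}\alpha$, which proves the first claim. For the second, take $\alpha$ to be the $s$-th unit vector, so that $r_t=0$ for $t\le s$. For the third, $w_t(x_t)$ is needed only for $t\in S$, and $\hat w_t(x_t)$ only for $t\in\mathcal I\cup S$. ∎

**Theorem 1.** *Let $S$ contain each index independently with probability $p$. Let each $\alpha_t$ be a bounded function of $S\cap[1,t)$ and of randomness independent of $S$. Then*
$$p\,\mathbb E\|R_S\alpha\|^2\le\mathbb E\|\alpha\|^2+2(1-p)\,\mathbb E\langle\alpha,R_S\alpha\rangle,\tag{3}$$
$$\mathbb E\|R_S\,\mathrm{diag}(\alpha)\|_F^2\le \mathbb E\|\alpha\|^2/p.\tag{4}$$
*In particular, $\mathbb E\|A-\widehat A_S\|_F^2\le T^2/m$ for $m=pT$.*

*Proof.* Put $\chi_t=\mathbf 1[t\in S]$ and $e_t=w_t-\hat w_t$. Then $e_{t+1}=e_t+(\alpha_t-\chi_tr_t)\varphi_t$. Since $\langle e_t,\varphi_t\rangle=r_t$ and $\|\varphi_t\|\le1$,
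$$\|e_{t+1}\|^2-\|e_t\|^2\le2(\alpha_t-\chi_tr_t)r_t+(\alpha_t-\chi_tr_t)^2=\alpha_t^2+2(1-\chi_t)\alpha_tr_t-\chi_tr_t^2 .$$
The variable $\chi_t$ is independent of $(\alpha_t,r_t)$, and $e_1=0$. Summing and taking expectations gives (3).

Now apply (3) to the $s$-th unit vector. Since $[R_S]_{ss}=0$, column $s$ of $R_S$ has expected squared norm at most $1/p$. By Proposition 1 this column is independent of $\alpha_s$, which gives (4). ∎

### 3.2 Bounding the Regret by the Frobenius Norm

Fix an integer $J\ge1$ and a step size $\eta>0$. For $0\le j\le J$, let
$$q_j=2^{-j},\qquad p_j=\frac{2^{\,j-2J}}{(J+1-j)^2},\qquad \lambda_j=1+\frac{j+1}{J+1}.$$
The $p_j$ are increasing, and $p_J=q_J\le1/2$. Draw independent sets $S_j,\mathcal I_j\subseteq[T]$ that contain each index independently with probability $p_j$ and $q_j$, respectively. Put $\widehat A_j=\widehat A_{S_j}$ and $\widehat A_{J+1}=A$. Let $\Pi_j$ be the diagonal matrix with entries $\mathbf 1[t\in\mathcal I_j]/q_j$. The learner is defined by
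$$\bar y=\widehat A_0\alpha,\qquad \alpha_t=-\eta\,\ell_t'(\bar y_t),\qquad \hat y=\bar y+\sum_{j=0}^J\lambda_j\,\Pi_j(\widehat A_{j+1}-\widehat A_j)\Pi_j\,\alpha .\tag{5}$$
All the $\widehat A_j$ are strictly lower triangular, so (5) can be run online.

Two features of (5) matter. Gradients are taken at the coarse prediction $\bar y_t$, which makes them independent of the sets $\mathcal I_j$. Also, the weights $\lambda_j$ increase with $j$. Through (3), this creates a negative term in the regret that cancels part of the variance.

**Theorem 2.** *If $16\beta\eta(J+1)^34^J\le1$, then for every $f\in\mathcal H$ the learner (5) satisfies*
$$\mathrm{Reg}(f)\le\frac{\|f\|^2}{2\eta}+\Big(\frac32\eta+96\beta\eta^28^J\Big)\Big(4\beta L(f)+\frac{2\beta\|f\|^2}{\eta}\Big).$$

Appendix A contains the proof. We next bound the cost.

**Proposition 2.** *Modify (5) to predict $0$ throughout if some $S_j$ or $\mathcal I_j$ exceeds twice its expected size. This adds at most $6(J+1)^34^J$ to the regret. The modified learner always uses $O(T^24^{-J})$ kernel evaluations and $O(T^24^{-J}+TJ)$ time.*

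*Proof.* By the Chernoff bound, each of the $2(J+1)$ sets is too large with probability at most $e^{-p_0T/3}\le3/(p_0T)$. Losses are nonnegative and predicting $0$ costs at most $T$, which gives the first claim.

Suppose no set is too large. By Proposition 1, computing $\bar y$ costs $O(T^2p_0)$. Since $p_{j+1}\le q_j$, the term $j<J$ costs $O(T^2q_jp_{j+1})=O(T^24^{-J}/(J-j)^2)$. The term $j=J$ costs $O(T^2q_J^2)=O(T^24^{-J})$. These costs sum to $O(T^24^{-J})$, and drawing the sets takes $O(TJ)$ time. ∎

### 3.3 Bounding the Regret from Below by Matrix Perturbation

We hide the labels in the kernel matrix under two kinds of noise. Call a family of vectors *$k$-regular* if every matrix formed by at most $k$ of them has all singular values in $[1/2,2]$. We use two standard facts, on Gaussian matrices and on lossless expanders.

**Lemma 1** (Foucart and Rauhut, 2013, Chapters 9 and 13). *There is a constant $C_0\ge1280$ such that the following hold for $T\ge3$ and $D\ge C_0k\ln T$.*

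1. *With probability at least $1-T^{-3}$, $T$ independent $N(0,I_D/D)$ vectors are $k$-regular. With the same probability, a $D\times D$ matrix of independent $N(0,1/D)$ entries has spectral norm at most $3$.*
2. *There are sets $\Gamma(1),\dots,\Gamma(T)\subseteq[D]$ of a common size $d$, divisible by $8$, such that $\Gamma(U)=\bigcup_{t\in U}\Gamma(t)$ has at least $\frac78d|U|$ elements whenever $|U|\le k$.*

(Divisibility is arranged by replacing each element with eight copies.)

Let $k=\lceil5\sqrt Q\,\rceil$ and $D=\lceil C_0k\ln T\rceil$. Fix $k$-regular vectors $a_1,\dots,a_T\in\mathbb R^D$, and let $b_t=d^{-1/2}\mathbf 1_{\Gamma(t)}$. These may be known to the learner. Independently, draw vectors $z_t\sim N(0,I_D/D)$, a $D\times D$ matrix $W$ with $N(0,1/D)$ entries, and uniform signs $\xi_t$. For $0<\tau\le1$, set $K_{tt}=1$, and for $s\ne t$ set
$$F_{st}=\langle z_s,z_t\rangle+a_s^\top Wb_t+a_t^\top Wb_s,\qquad K_{st}=\frac{F_{st}+\tau\xi_s\xi_t+3\langle a_s,a_t\rangle+3\langle b_s,b_t\rangle}{36}.\tag{6}$$
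A query thus reveals $F_{st}+\tau\xi_s\xi_t$ and nothing else.

The queried pairs form a graph $G$ on $[T]$. The next lemma shows that, away from a small set of vertices, a change of $W$ can imitate a rank-two change of the queried entries.

**Lemma 2.** *To every graph $G$ on $[T]$ with at most $Q$ edges one can assign a set $H(G)$ of at most $k$ vertices, increasing in $G$ and containing all vertices of degree greater than $k$, with the following property. If $u,v\in\mathbb R^T$ vanish on $H(G)$, then the system*
$$a_s^\top Mb_t+a_t^\top Mb_s=u_sv_t+u_tv_s,\qquad\{s,t\}\in G,$$
*is solvable, and its minimum-norm solution $M_G(u,v)$ satisfies*
$$\|M_G(u,v)\|_F^2\le64\,\|v\|_\infty^2\sum_s\deg_G(s)\,u_s^2 .$$

Appendix B contains the proof. Note that $M_G$ is symmetric and bilinear in $(u,v)$.

To hide a flip of $\xi_t$, we move $z_t$ and, if $t$ has large degree, the vectors of its neighbors. Lemma 2 then repairs the other queried entries. This yields the following theorem, proved in Appendix C.

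**Theorem 3.** *Let $T\ge6$ and $\tau k\le1$. Suppose a learner with budget $Q$ is answered according to (6), predicts $\hat\xi_t$ in round $t$, and then sees $\xi_t$. Then, for an absolute constant $C$,*
$$\mathbb E\sum_t(\hat\xi_t-\xi_t)^2\ge T-C\tau^2k^3\ln^2T-2/T .$$

We can now combine the upper and lower bounds.

**Theorem 4.** *There are absolute constants $c,C'>0$ such that, for $T\ge2$, $1\le L\le T$ and $T\le Q\le T^2$,*
$$c\Big(\sqrt L+\frac{L^{1/3}T}{\sqrt Q\,\ln^{2/3}T}+\frac{T^2}{Q}\Big)\le\mathcal R(T,Q,L)\le C'\Big(\sqrt L+\frac{L^{1/3}T}{\sqrt Q}+\frac{T^2}{Q}\ln^3\frac{2T^2}{Q}\Big).$$
*The upper bound is attained in time $O(Q+T\log T)$. It holds for all the losses considered above, with $C'$ depending on $\beta$.*

*Proof. Upper bound.* Let $J\ge1$ be the smallest integer for which the bound of Proposition 2 is at most $Q$. Then $4^J=\Theta(T^2/Q)$. Take
$$1/\eta=\sqrt L+2^JL^{1/3}+16\beta(J+1)^34^J .$$
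By Theorem 2 and Proposition 2, the regret is $O(1/\eta+\eta L+\eta^28^JL+\eta8^J)$. Each of these terms is $O(1/\eta)$.

*Lower bound, first term.* Put $\sigma=\sqrt{L/T}$. Take $K=I$, $y_t=\sigma\xi_t$ and $f(x_t)=\xi_t/\sqrt T$. Every learner has expected loss at least $L$, while $L(f)=(\sqrt L-1)^2$. The regret is at least $\sqrt L$.

*Lower bound, third term.* We use a block construction like that of Cesa-Bianchi et al. (2015). Let $m=\lceil2Q/T\rceil$, and draw each $\varphi_t$ uniformly from $4m$ orthonormal vectors. Label half of these vectors $(4m)^{-1/2}$ and the other half $-(4m)^{-1/2}$. Some $f$ of norm one has zero loss.

Condition on the earlier inputs and on the learner's coins. Let $n$ be the number of comparisons of $x_t$ with earlier points that the learner would make if all were answered $0$.

- If $n\le m$, at least $m$ vectors of each label give these answers. The expected loss in the round is then at least $1/(8m)$.
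- If $n>m$, the learner makes at least $m$ queries in the round with probability at least $3/4$.

The expected number of rounds of the second kind is at most $4Q/(3m)\le2T/3$. Hence the regret is at least $T/(24m)\ge T^2/(72Q)$.

*Lower bound, middle term.* We may assume that $T$ is large and that $\sqrt Q\ge T/L^{1/3}=(T/\sigma)^{2/3}$, since otherwise another term dominates up to a constant. Use (6) with
$$y_t=\sigma\xi_t,\qquad \varepsilon=\frac{c_1}{k}\Big(\frac{T}{\sigma\ln^2T}\Big)^{1/3},\qquad\tau=36\varepsilon^2 .$$
For a small enough constant $c_1$,
$$\tau k\le1,\qquad \varepsilon\le(\sigma/T)^{1/3}\le\sigma,\qquad \sigma^2C\tau^2k^3\ln^2T\le\sigma\varepsilon T/2 .$$

With probability at least $1-T^{-2}$, we have $\|W\|_2\le3$ and $\|z_t\|\le2$ for all $t$. On this event $\begin{pmatrix}3I&W\\W^\top&3I\end{pmatrix}$ lies between $0$ and $6I$, and the numerator in (6) would be at most $35$ at $s=t$. Therefore $K\succeq\varepsilon^2\xi\xi^\top$. So $K$ is a valid kernel matrix, and some $f$ with $\|f\|\le1$ has $f(x_t)=\varepsilon\xi_t$. Its loss is $T(\sigma-\varepsilon)^2\le L-\sigma\varepsilon T$.

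We may assume that the learner predicts in $[-\sigma,\sigma]$ and keeps its budget whatever answers it receives. The complementary event then contributes at most $4/T$ to its expected loss. By Theorem 3, some valid instance has regret at least
$$\frac{\sigma\varepsilon T}{2}-\frac6T=\frac{c_1L^{1/3}T}{2k\ln^{2/3}T}-\frac6T .$$
Since $k\le6\sqrt Q\le6T$, the subtracted term is negligible for large $T$. ∎

**Remark.** For regret $O(\sqrt L)$, a budget of $O(T^2/L^{1/3})$ is sufficient and $\Omega(T^2/(L^{1/3}\ln^{4/3}T))$ is necessary. Average cost $o(T)$ per round is therefore possible for all kernels exactly when $L\to\infty$; for bounded $L$, the third term rules it out. At $L=T$, Theorem 4 improves (1) by a polynomial factor for every $Q=T^{\gamma}$ with $1<\gamma<2$. It also shows that the exponent $3/2$ of the well-specified i.i.d. setting cannot be reached.

## 4 Conclusion

We have determined, up to logarithmic factors, the trade-off between regret and kernel evaluations in online regression. Our guarantee holds in expectation, for a sequence fixed in advance, and uses a known bound $L$ for tuning. The learner stores all examples, so we answer the time part of Li and Liao's question on $O(\sqrt L)$ regret but not its space part. We leave open the remaining logarithmic gap and the case of an adversary that reacts to the predictions.

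## Appendix A: Proof of Theorem 2

Write $g_t=\ell_t'(\bar y_t)$, so that $\alpha=-\eta g$, and let $V=\mathbb E\|g\|^2$. Let $R_j=A-\widehat A_j$, $r^j=R_j\alpha$ and $X_j=\mathbb E\|r^j\|^2$, noting that $R_{J+1}=0$. Each $\alpha_t$ depends only on $S_0\cap[1,t)$, so Theorem 1 applies to every $S_j$.

Smoothness and convexity at $\bar y_t$ give
$$\mathrm{Reg}(f)\le\mathbb E\sum_tg_t(\hat y_t-f(x_t))+\frac\beta2\,\mathbb E\|\hat y-\bar y\|^2 .\tag{7}$$
The functions in (2) satisfy $w_{t+1}=w_t-\eta g_t\varphi_t$. Telescoping $\|w_t-f\|^2$ yields
$$\sum_tg_t\big([A\alpha]_t-f(x_t)\big)\le\frac{\|f\|^2}{2\eta}+\frac\eta2\|g\|^2 .\tag{8}$$

**The linear term.** Let $\mathbb E'$ denote expectation conditional on $S_0,\dots,S_J$, and put $\delta^j=\Pi_j(R_j-R_{j+1})\Pi_j\alpha$. The matrices $R_j$ have zero diagonal, so $\mathbb E'\delta^j=r^j-r^{j+1}$. Summation by parts gives
$$\mathbb E'(\hat y-\bar y)=r^0+\frac1{J+1}\sum_{j=0}^Jr^j .\tag{9}$$
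By (3) and $p_j\le1/2$,
$$\mathbb E\langle g,r^j\rangle\le\frac{\eta^2V-p_jX_j}{2(1-p_j)\eta}\le\eta V-\frac{p_jX_j}{2\eta}.$$
Since $\bar y+r^0=A\alpha$, combining this with (8) and (9) gives
$$\mathbb E\sum_tg_t(\hat y_t-f(x_t))\le\frac{\|f\|^2}{2\eta}+\frac32\eta V-\sum_{j=0}^J\frac{p_jX_j}{2\eta(J+1)} .\tag{10}$$

**The quadratic term.** The diagonal entries of $\Pi_j$ are independent, with mean $1$ and second moment $1/q_j$. Hence
$$\mathbb E'\|\delta^j\|^2\le\frac{\|r^j-r^{j+1}\|^2}{q_j}+\frac{\|(R_j-R_{j+1})\,\mathrm{diag}(\alpha)\|_F^2}{q_j^2}.$$
By (4) and the monotonicity of $p_j$,
$$\mathbb E\|\delta^j\|^2\le\frac{2(X_j+X_{j+1})}{q_j}+\frac{4\eta^2V}{p_jq_j^2}.$$
The $\delta^j$ are conditionally independent, and $\lambda_j\le2$. The vector (9) has squared norm at most $4\sum_j\|r^j\|^2$. Moreover,
$$\sum_j\frac1{p_jq_j^2}\le8^J\sum_{i\ge0}(i+1)^22^{-i}=12\cdot8^J .$$
Adding the squared mean and the variances, and using $q_{j-1}=2q_j$, we get
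$$\mathbb E\|\hat y-\bar y\|^2\le16\sum_{j=0}^J\frac{X_j}{q_j}+192\,\eta^28^JV .\tag{11}$$

Substitute (10) and (11) into (7). The coefficient of $X_j$ is $8\beta/q_j-p_j/(2\eta(J+1))$. It is nonpositive because $p_jq_j\ge4^{-J}(J+1)^{-2}\ge16\beta\eta(J+1)$. Therefore
$$\mathrm{Reg}(f)\le\frac{\|f\|^2}{2\eta}+\Big(\frac32\eta+96\beta\eta^28^J\Big)V .$$

**The gradients.** By (3) and Cauchy–Schwarz, $p_0X_0\le\eta^2V+2\eta\sqrt{VX_0}$. Hence $\sqrt{X_0}\le3\eta\sqrt V/p_0$. Convexity, (8) and $\bar y=A\alpha-r^0$ now give
$$\mathbb E\sum_t\ell_t(\bar y_t)\le L(f)+\frac{\|f\|^2}{2\eta}+\frac\eta2V+\sqrt{VX_0}\le L(f)+\frac{\|f\|^2}{2\eta}+\frac{7\eta}{2p_0}V .$$
A nonnegative $\beta$-smooth function satisfies $g_t^2\le2\beta\ell_t(\bar y_t)$. Since $7\beta\eta/p_0\le1/2$, we obtain $V\le4\beta L(f)+2\beta\|f\|^2/\eta$. ∎

## Appendix B: Proof of Lemma 2

We build $H(G)$ by an expander closure, a device from proof complexity (Alekhnovich and Razborov, 2001). Related two-sided sketches of sparse matrices appear in Dasarathy et al. (2015).

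**The set $H(G)$.** For $i\in[D]$, let $U_i$ be the set of vertices that have a neighbor $t$ with $i\in\Gamma(t)$. Then $\sum_i|U_i|\le2Qd$, so $B=\{i:|U_i|>k\}$ has at most $2Qd/k$ elements. The set $H_0$ of vertices of degree greater than $k$ has at most $2Q/k$ elements.

Start from $H=H_0$, and repeatedly add any vertex $t\notin H$ with
$$|\Gamma(t)\cap(B\cup\Gamma(H))|>d/4 .$$
The result $H(G)$ is the smallest superset of $H_0$ closed under this rule. It increases with $G$ because $H_0$ and $B$ do.

After $n$ additions, as long as $|H_0|+n\le k$, expansion gives
$$\tfrac78d(|H_0|+n)\le|B|+d|H_0|+\tfrac34dn .$$
Hence $|H_0|+n\le20Q/k<k$, and the process stops before it reaches size $k$.

**Solving at each vertex.** Write $H=H(G)$. Fix $s\notin H$, and let $N'$ be its set of neighbors outside $H$, so that $|N'|\le k$. By Hall's theorem, the sets $\Gamma(t)$, $t\in N'$, contain pairwise disjoint subsets of size $7d/8$. Deleting $B\cup\Gamma(H)$ leaves disjoint sets $\Gamma'(t)$ of size at least $5d/8$.

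Let $x^s\in\mathbb R^D$ equal $\zeta_t$ on $\Gamma'(t)$ and vanish elsewhere. The equations $\langle x^s,b_t\rangle=u_sv_t$ for $t\in N'$ read
$$\sum_{t'\in N'}|\Gamma(t)\cap\Gamma'(t')|\,\zeta_{t'}=\sqrt d\,u_sv_t .$$
In each row the diagonal coefficient is at least $5d/8$, and the others sum to at most $3d/8$. So there is a solution with $\|\zeta\|_\infty\le4|u_s|\|v\|_\infty/\sqrt d$, and then
$$\|x^s\|^2\le16\deg_G(s)\,u_s^2\|v\|_\infty^2 .$$
For $s\in H$, put $x^s=0$. Every $x^s$ vanishes on $\Gamma(H)$, so $\langle x^s,b_t\rangle=u_sv_t$ for all ordered adjacent pairs $(s,t)$.

**Assembling $M$.** For $i\in B$, let column $M_i$ be zero. For $i\notin B$, regularity provides $M_i$ with $\langle a_s,M_i\rangle=x^s_i$ for all $s\in U_i$ and $\|M_i\|^2\le4\sum_s(x_i^s)^2$.

If $s$ and $t$ are adjacent and $i\in\Gamma(t)$, then $s\in U_i$. Thus $a_s^\top Mb_t=\langle x^s,b_t\rangle=u_sv_t$. Adding the two orientations gives the required system, and $\|M\|_F^2\le4\sum_s\|x^s\|^2$. ∎

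## Appendix C: Proof of Theorem 3

Ignore diagonal and repeated queries. Let $G_t$ be the query graph at the moment of the $t$-th prediction, with $G_0$ empty. For a large constant $C_1$, put
$$n_t=\deg_{G_t}(t),\qquad h_t=|H(G_t)|-|H(G_{t-1})|,\qquad\psi_t=C_1\tau^2(kn_t+k^2h_t)\ln^2T .$$
In every run $\sum_tn_t\le Q\le k^2$ and $\sum_th_t\le k$. It therefore suffices to prove
$$\mathbb E(\hat\xi_t-\xi_t)^2\ge1-7\,\mathbb E\psi_t-2T^{-2}.\tag{12}$$
We use Le Cam's two-point method.

Fix $t$, the learner's coins, and $\xi_1,\dots,\xi_{t-1}$. *Truncate* the learner: if its next query in round $t$ would make $\psi_t>1$, it stops and predicts $0$. Below, $G,n,h,\psi,\hat\xi$ refer to the truncated learner in round $t$, and $H=H(G)$.

The remaining randomness is $\xi_t$ and $\omega=(z_1,\dots,z_T,W)$. The density of $\omega$ is $\rho(\omega)\propto e^{-D\|\omega\|^2/2}$. For $\theta\in\{-1,0,1\}$, the *$\theta$-run* is the run up to the $t$-th prediction in which $\xi_t$ is replaced by $\theta$ in all answers.

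### Step 1: A good event for the 0-run

Call a unit vector *flat* if its nonzero entries have equal magnitude. Let $P$ project onto the orthogonal complement of $\{z_j:j\in H\setminus\{t\}\}$. Let $\Omega_0$ be the set of $\omega$ for which the following hold in the $0$-run:

- (a) The vectors $z_1,\dots,z_T$ are $k$-regular.
- (b) $\langle Pz_t,z_s\rangle^2\le8(h+1)\|z_s\|^2(\ln T)/D$ for all $s\ne t$.
- (c) $|\langle W,M_G(x,x')\rangle|\le1$ for all flat $x,x'$ vanishing on $H$.

By Lemma 1, (a) fails with probability at most $T^{-3}$.

For (b), condition on everything except $z_t$. This fixes $H(G_{t-1})$. For each value of $h$ there are at most $T^{h+1}$ choices of $(H,s)$. Each fixed choice fails with probability at most $2T^{-4(h+1)}$, by the Gaussian tail bound. The total is at most $4T^{-3}$.

For (c), condition on all the $z_s$. The queries are then adaptive linear measurements of $W$. Fix flat $x,x'$, and let $m$ be the larger of their support sizes. Let $M^{(i)}$ be the minimum-norm solution of Lemma 2 for $(x,x')$ and the first $i$ queries. Stop before any query that would put a point of either support into $H$. By monotonicity, this stop never occurs if $x,x'$ vanish on the final $H$. Lemma 2 and symmetry give $\|M^{(i)}\|_F^2\le64k/m$.

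The matrix $M^{(i)}$ lies in the span of the first $i$ measurement matrices. The increment $M^{(i)}-M^{(i-1)}$ is determined before the $i$-th answer, and it is orthogonal to the first $i-1$ measurement matrices. So $\langle W,M^{(i)}\rangle$ is a martingale with conditionally Gaussian increments and total variance $\|M^{(i)}\|_F^2/D\le 64k/(mD)$. Its final value exceeds $1$ in magnitude with probability at most
$$2e^{-mD/(128k)}\le2T^{-10m}.$$
There are at most $(3T)^{2m}$ pairs for each $m$, so (c) fails with probability at most $T^{-3}$.

Altogether, $\Pr(\Omega_0^c)\le6T^{-3}\le T^{-2}$.

### Step 2: Perturbations that preserve the transcript

Let $N$ be the set of neighbors of $t$ in $G$. For $\theta=\pm1$, we construct $\omega^\theta$ so that $F_{ts}$ decreases by $\theta\tau\xi_s$ for $s\in N$, while $F$ is unchanged on all other edges of $G$. By induction on the queries, the $\theta$-run on $\omega^\theta$ then has the same transcript as the $0$-run on $\omega$. Set
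$$\Delta=\tfrac12\big(\|\omega^{+}\|^2+\|\omega^{-}\|^2\big)-\|\omega\|^2 .$$

*Case $n\le k$.* Let $\mu$ be the shortest vector with $\langle\mu,z_s\rangle=\tau\xi_s$ for $s\in N$. Replace $z_t$ by $z_t-\theta\mu$ and change nothing else. On $\Omega_0$ we have $\Delta=\|\mu\|^2\le4\tau^2n$.

*Case $n>k$.* Here $t\in H$. Let $\mu$ be the shortest vector with $\langle\mu,z_j\rangle=\tau\xi_j$ for $j\in N\cap H$, and let $\nu=Pz_t/\|Pz_t\|^2$. Then $\langle\nu,z_t\rangle=1$, and $\nu$ is orthogonal to $\mu$ and to $z_j$ for $j\in H\setminus\{t\}$. Define
$$u_s=\big(\tau\xi_s-\langle\mu,z_s\rangle\big)\mathbf 1[s\in N\setminus H],\qquad v_s=\langle\nu,z_s\rangle\,\mathbf 1[s\notin H],$$
$$M_1=M_G(u,v),\qquad M_2=\tfrac12\|\nu\|^2M_G(u,u),$$
and put
$$z_t^\theta=z_t-\theta\mu,\qquad z_s^\theta=z_s-\theta u_s\nu\quad(s\ne t),\qquad W^\theta=W+\theta M_1-M_2 .$$

For $s\in N$, the product $\langle z_t,z_s\rangle$ decreases by $\theta(\langle\mu,z_s\rangle+u_s)=\theta\tau\xi_s$. The change of $W$ does not affect these edges, because $u_t=v_t=0$.

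For $s,s'\ne t$, the product $\langle z_s,z_{s'}\rangle$ changes by
$$-\theta(u_sv_{s'}+u_{s'}v_s)+\|\nu\|^2u_su_{s'} .$$
On edges of $G$, the change of $W$ cancels this exactly.

In this case
$$\Delta=\|\mu\|^2+\|\nu\|^2\|u\|^2+\|M_1\|_F^2+\|M_2\|_F^2-2\langle W,M_2\rangle .$$
We bound the terms on $\Omega_0$. By (a), $\|\mu\|^2\le4\tau^2k$ and $\|\nu\|\le2$. Also by (a), any $k$ coordinates of $u$ have sum of squares at most $2\tau^2k+8\|\mu\|^2\le34\tau^2k$. Degrees on the support of $u$ are at most $k$ and sum to at most $2Q\le k^2$. Hence
$$\|u\|^2\le68\tau^2n,\qquad\|u\|_\infty^2\le34\tau^2k,\qquad\sum_s\deg_G(s)u_s^2\le34\tau^2k^2 .$$
By (a) and (b), $\|v\|_\infty^2=O((h+1)(\ln T)/D)$. Lemma 2 and $\tau k\le1$ now give
$$\|M_1\|_F^2=O\big(\tau^2k^2(h+1)(\ln T)/D\big),\qquad\|M_2\|_F^2=O(\tau^4k^3)=O(\tau^2n).$$

For the last term, let $u_1^*\ge u_2^*\ge\cdots$ be the sorted magnitudes of $u$. Then $u$ is a combination of flat vectors supported within its support, with coefficients $\sqrt m\,(u_m^*-u_{m+1}^*)\ge0$. These coefficients sum to
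$$\sum_mu_m^*\big(\sqrt m-\sqrt{m-1}\big)\le\|u\|\sqrt{1+\ln T}.$$
Bilinearity and (c) give $|\langle W,M_2\rangle|\le2(1+\ln T)\|u\|^2$.

Since $D=O(k\ln T)$, both cases yield $D\Delta/2\le\psi$ once $C_1$ is large enough. Writing $\rho_\pm(\omega)=\rho(\omega^\pm)$, this says
$$\sqrt{\rho_+\rho_-}\ge e^{-\psi}\rho\quad\text{on }\Omega_0 .\tag{13}$$

### Step 3: Change of variables

For fixed $G$, the map $\omega\mapsto\omega^\theta$ is injective and preserves Lebesgue measure, because it is triangular:

- The vector $z_t$ is translated by a function of vectors that do not move.
- In the second case, given the $z_j$ with $j\in H$, each moving $z_s$ undergoes an affine map of determinant $1+\theta\langle\mu,\nu\rangle=1$.
- The matrix $W$ is translated by a function of the vectors $z_s$.

The $\theta$-run on $\omega^\theta$ recovers $G$. So the pieces of $\Omega_0$ with different graphs have disjoint images, and the whole map is injective and measure preserving on $\Omega_0$. Thus, for every nonnegative function $\phi$ of the transcript,
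$$\mathbb E[\phi\mid\xi_t=\theta]\ge\int_{\Omega_0}\phi\,\rho_\theta\,d\omega ,\tag{14}$$
where $\phi$ on the right is evaluated on the $0$-run. In particular, $\int_{\Omega_0}\rho_\pm\le1$.

For every real $\hat\xi$,
$$\frac{\rho_+(1-\hat\xi)^2+\rho_-(1+\hat\xi)^2}{2}\ge\frac{2\rho_+\rho_-}{\rho_++\rho_-}\ge2\sqrt{\rho_+\rho_-}-\frac{\rho_++\rho_-}2 .$$
By (13) and (14), the truncated learner therefore satisfies
$$\mathbb E(\hat\xi-\xi_t)^2\ge2\int_{\Omega_0}e^{-\psi}\rho-1\ge1-2T^{-2}-2\int_{\Omega_0}\psi\rho .$$
Applying (13) and (14) with $\phi=\psi\le1$ gives $\int_{\Omega_0}\psi\rho\le e\,\mathbb E\psi\le e\,\mathbb E\psi_t$.

Finally, truncation occurs with probability at most $\Pr(\psi_t>1)\le\mathbb E\psi_t$, and it raises the loss by at most $1$. Since $2e+1<7$, averaging over the coins and the earlier signs proves (12). ∎
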